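\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\D}{\mathbb D}

\begin{document}
\title{The Price of an Uncertain Strong Convexity Parameter for Accelerated Methods with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated first-order methods with fixed coefficients must be tuned to the strong convexity parameter, which is often known only up to a large factor $R$. Memory terms were recently added to the estimating sequences of such methods, partly to reduce this sensitivity. We determine how much reduction is possible. Consider methods with time-invariant coefficients, unlimited memory and $p$ gradient evaluations per iteration. On quadratic objectives, their smallest worst-case slowdown relative to exact tuning is $R^{1/(8p)+o(1)}$, whereas ordinary momentum gives $R^{1/4}$. Such a method can be accelerated at any $2p$ values of the parameter at once, but in general not at $2p+1$. For $p=1$ the exact order is $R^{1/8}/\log^{1/4}R$, and a method with harmonically weighted memory attains it globally on non-smooth composite objectives. For $p\ge2$ the upper bound extends locally to nondegenerate composite problems.
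\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} acceleration of gradient methods is well understood when the Lipschitz constant $L$ and the strong convexity parameter $\mu$ are both known. The Fast Gradient Method (FGM) has a linear rate with exponent of order $\sqrt{\mu/L}$ \cite{Nes}. For composite objectives, the constant in this exponent was improved in \cite{Ush}, and the method of \cite{Upa} matches the lower bound of \cite{DT} on the distance to the solution. In this setting long memory brings little. One momentum term is already optimal among the linear iterations studied in \cite{Sar}; see also \cite{LS,UPS}.

Dosti, Vorobyov and Charalambous \cite{DVC,DVC0} extended the estimating sequences of FGM by a memory term built from the centers of earlier estimating functions. One motivation in \cite{DVC} is that memory should make a method less sensitive to an inaccurate value of $\mu$. In the experiments on real data there, $\mu$ is replaced by a regularization weight, which may be far below its true value. The same paper counts it as an advantage over the scheme of \cite{Nes13} that one proximal step per iteration is used instead of two. These two points suggest a question. \emph{If $\mu$ is known only up to a factor $R$, how much of the resulting slowdown can memory remove, and does a second gradient evaluation per iteration change the answer?}

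The sensitivity of constant momentum is described in \cite{OC}. It can be avoided by restarting or by adapting to the observed values \cite{Nes13,RA,JTZ}, and subspace searches that do not use $\mu$ are studied in \cite{KDG}. We do not improve on these methods. Our question concerns memory alone, so we fix the coefficients. For fixed coefficients, Arjevani and Shamir \cite{AS} rule out acceleration when only $L$ is known, but do not quantify the value of partial knowledge of $\mu$. The closest positive result that we know of is the numerical observation of Lucas et al.\ \cite{AggMo} that several momentum buffers interpolate between the rates of the individual buffers. Periodic coefficients have been used to exploit gaps in the spectrum \cite{Gou} and to enlarge gain margins in control \cite{KPT}.

Our contributions are listed below.
\begin{itemize}
\item For every $p$, we construct a fixed recurrence with $p$ gradient evaluations per iteration. On every quadratic objective it matches the best of $2p$ differently tuned heavy-ball methods, up to a factor polynomial in $p$. Its slowdown is $O(p^4R^{1/(8p)})$.
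\item We prove that the exponent $1/(8p)$ is optimal, even with infinite memory and weights of either sign. Thus a second gradient evaluation halves the exponent, which no amount of memory can do.
\item For $p=1$, we give a memory term whose slowdown matches the lower bound up to an absolute constant. The guarantee is global and non-asymptotic, and it covers composite objectives with quadratic growth.
\item We show that the weights allowed in \cite{DVC}, in their stationary regime, leave the slowdown at the order $R^{1/4}$ of FGM on ill-conditioned problems.
\end{itemize}

Section~\ref{s:pre} fixes the setting, and Section~\ref{s:met} presents the two methods. Their rates and the lower bound are stated in Section~\ref{s:con} and compared in Section~\ref{s:cmp}. Section~\ref{s:end} discusses what remains open. The proofs are collected in the Appendix.

\section{Preliminaries}\label{s:pre}
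We minimize $F=f+g$ over $\mathbb R^n$. Here $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed and convex, and $x^*$ is a minimizer. As in \cite{DVC}, let
\[
T_L(y)=\operatorname{prox}_{g/L}\big(y-\nabla f(y)/L\big),\qquad r_L(y)=L\big(y-T_L(y)\big).
\]
For all $x$ and $y$ we have \cite[Lemma 2.3]{BT}
\begin{equation}\label{prox}
F(T_L(y))+\tfrac L2\|T_L(y)-x\|^2\le F(x)+\tfrac L2\|y-x\|^2 .
\end{equation}
Our global result uses $\mu$-strong convexity only through the weaker condition
\begin{equation}\label{qg}
F(x)-F(x^*)\ge\tfrac\mu2\|x-x^*\|^2\quad\text{for all }x .
\end{equation}
Throughout, $q=\mu/L\in(0,1]$. A polynomial $B(z)=\sum_jb_jz^j$ acts on sequences by $(Bx)_k=\sum_jb_jx_{k-j}$.

\begin{definition}\label{def}
A method is \emph{stationary with $p$ evaluations} if, when $g=0$, its query points $y_k^1,\dots,y_k^p$ and its iterates $x_k$ satisfy
\[
y_k^i=x_0-\frac1L\sum_{m=0}^k\sum_{j=1}^p(H_m)_{ij}\nabla f(y_{k-m}^j),\qquad
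x_k=x_0-\frac1L\sum_{m=1}^k\sum_{j=1}^p(h_m)_j\nabla f(y_{k-m}^j)
\]
for all $k\ge0$. The matrices $H_m\in\mathbb R^{p\times p}$ and vectors $h_m\in\mathbb R^p$ are fixed in advance, and $H_0$ is strictly lower triangular.
\end{definition}

No decay or sign condition is imposed on the coefficients. The class includes methods with one evaluation per step whose coefficients have period $p$.

Let $x_k(\lambda)$ be the iterates for the scalar function $f(x)=\lambda Lx^2/2$ with $x_0=1$. We define the \emph{rate} of the method, and its \emph{slowdown} on a set $\cI\subset(0,1/2]$, by
\[
\rho(q)=\inf_{q\le\lambda\le1}\ \liminf_{k\to\infty}\frac{-\log|x_k(\lambda)|}{k},\qquad
\cS(\cI)=\sup_{q\in\cI}\frac{p\sqrt q}{\rho(q)} .
\]
We set $\cS(\cI)=\infty$ if $\rho(q)\le0$ for some $q\in\cI$. Thus $\rho(q)$ is the worst asymptotic exponent on quadratics with spectrum in $[\mu,L]$. The slowdown compares the exponent per gradient evaluation with $\sqrt q$, the order achieved by exact tuning. The main case is
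\[
\cI=[q_-,q_+],\qquad 0<q_-<q_+\le\tfrac12,\qquad R=q_+/q_- ,
\]
where the coefficients may depend on $q_-$ and $q_+$.

\section{Proposed Methods}\label{s:met}
\subsection{One Evaluation per Iteration}
FGM with constant parameter $\alpha$ maintains a parabola with center $v_k$ and curvature $\gamma=\alpha^2L$. The memory term of \cite{DVC} is a nonnegative combination of the earlier parabolas $\frac\gamma2\|x-v_{k-j}\|^2$. We use the same parabolas, with weights that sum to zero:
\[
\psi_k(x)=\frac\gamma2\sum_{j=1}^W\frac1{4Wj}\Big(\|x-v_{k-j}\|^2-\|x-v_k\|^2\Big).
\]
This function is affine. Adding it to the current parabola moves the center to a point $\bar v_k$ and keeps the curvature. Algorithm~\ref{a1} takes the FGM step from $\bar v_k$.

\begin{algorithm}[H]
\caption{Harmonic memory}\label{a1}
\begin{algorithmic}[1]
\STATE \textbf{Input} $x_0\in\operatorname{dom}F$, $\alpha\in(0,1/2]$ and an integer $1\le W\le1/\alpha$. Set $v_j=x_0$ for $j\le0$.
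\FOR{$k=0,1,\dots$}
\STATE $\bar v_k\leftarrow v_k+\frac1{4W}\sum_{j=1}^W(v_{k-j}-v_k)/j$
\STATE $y_k\leftarrow(x_k+\alpha\bar v_k)/(1+\alpha)$
\STATE $x_{k+1}\leftarrow T_L(y_k)$
\STATE $v_{k+1}\leftarrow x_k+(x_{k+1}-x_k)/\alpha$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Several Evaluations per Iteration}
Let $c_1,\dots,c_{2p}>0$ be guesses for $\sqrt q$, and write
\[
A(w)=w^2\prod_{l=1}^{2p}(w+c_l)=\sum_{l=1}^{2p+1}a_lw^{l+1}.
\]
Let $w_1,w_2$ be the roots of $w^2-(1-z)w-\nu z$. Our characteristic polynomial is the divided difference
\begin{equation}\label{X}
X(z,\nu)=\frac{A(w_1)-A(w_2)}{w_1-w_2}=\sum_{i=0}^p\nu^iX_i(z),\qquad
X_i(z)=z^i\sum_{l\ge\max\{1,2i\}}a_l\binom{l-i}{i}(1-z)^{l-2i}.
\end{equation}
The expansion follows from the recurrence $Q_{l+1}=(1-z)Q_l+\nu zQ_{l-1}$ for $Q_l=(w_1^{l+1}-w_2^{l+1})/(w_1-w_2)$. Although $X$ contains $2p$ guesses, its degree in $\nu$ is only $p$. Horner's rule therefore realizes it with $p$ evaluations, as in Algorithm~\ref{a2}.

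\begin{algorithm}[H]
\caption{Memory with $p$ evaluations}\label{a2}
\begin{algorithmic}[1]
\STATE \textbf{Input} $x_0$ and $c_1,\dots,c_{2p}>0$. Set $x_j=x_0$ for $j<0$.
\FOR{$k=1,2,\dots$}
\STATE $d\leftarrow0$
\FOR{$i=p,p-1,\dots,1$}
\STATE $d\leftarrow\frac{a_{2i}}{2L}\,r_L\big(((X_ix)_k+d)/a_{2i}\big)$
\ENDFOR
\STATE Solve $(X_0x)_k+d=0$ for $x_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $i\ge1$ we have $X_i(0)=0$ and $X_i(1)=a_{2i}>0$. Hence $(X_ix)_k/a_{2i}$ is an affine combination of earlier iterates. Also $X_0(0)>0$ and $X_0(1)=0$, so line~7 is explicit and translation invariant. Both algorithms are stationary in the sense of Definition~\ref{def}. For $p=1$ and $g=0$, Algorithm~\ref{a2} is the aggregated momentum method of \cite{AggMo} with two buffers and separate step sizes.

\section{Convergence Analysis}\label{s:con}
None of the convergence statements of \cite{DVC} is used below.

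\subsection{Global Rate of Algorithm~\ref{a1}}
We first reduce convergence on composite problems to a scalar inequality. This is a frequency-domain criterion of Popov type, in the spirit of \cite{LRP}.

\begin{lemma}\label{l1}
Assume \eqref{qg}, and let $B$ be a real polynomial with $B(1)=1$. Let $x_k=x_0\in\operatorname{dom}F$ for $k\le0$, and $x_{k+1}=T_L((Bx)_k)$ for $k\ge0$. Let $0<\rho\le1/10$ and $\theta=e^{-4\rho}$. If
\begin{equation}\label{crit}
\Delta(z):=|z^{-1}-\theta|^2-|B(z)-\theta|^2\ge-\rho q/2\qquad\text{whenever }|z|=e^\rho,
\end{equation}
then, for all $k\ge0$,
\begin{equation}\label{lin}
F(x_k)-F(x^*)\le4e^{-2\rho k}\big(F(x_0)-F(x^*)\big).
\end{equation}
\end{lemma}

The harmonic weights enter through the polynomials
\[
K(z)=\frac1{4W}\sum_{j=1}^W\frac{1-z^j}{j},\qquad
V(z)=\frac{zK(z)}{1-z}=\frac1{4W}\sum_{j=1}^W\frac{z+\dots+z^j}{j}.
\]

\begin{lemma}\label{l2}
Let $\rho>0$, $|\omega|\le\pi$, $z=e^{\rho+i\omega}$, $E=e^{\rho W}$ and $\varphi=\re K(e^{i\omega})$.
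\begin{enumerate}
\item We have $\frac1{36W}\log(1+W^2\omega^2/\pi^2)\le\varphi\le\frac12$ and $|K(e^{i\omega})|^2\le\varphi/2$.
\item We have $|V(z)|\le E/4$. If $E\le4$ or $W|\omega|\ge E^2$, then $|V(z)|\le1$ and $|K(z)-K(e^{i\omega})|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t1}
There is an absolute constant $c_0>0$ such that, for every $F$ satisfying \eqref{qg}, Algorithm~\ref{a1} satisfies \eqref{lin} with
\begin{equation}\label{rate1}
\rho=c_0\min\Big\{\frac q\alpha,\ \alpha+\frac{\log(1+W^2q)}{W}\Big\}.
\end{equation}
\end{theorem}

The algorithm does not use $q$. Its rate has the accelerated order $\sqrt q$ both at $q=\alpha^2$ and at $q=W^{-2}$.

\subsection{Asymptotic Rate of Algorithm~\ref{a2}}
\begin{lemma}\label{l3}
For $0<\lambda\le1$, every zero $z$ of $X(\cdot,\lambda/2)$ satisfies
\[
\log|z|\ge\rho_p(\lambda):=\frac1{240p^3}\max_{1\le l\le2p}\min\{c_l,\lambda/c_l\}.
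\]
\end{lemma}

\begin{theorem}\label{t2}
Suppose that $r_L$ is differentiable at $x^*$ and that the eigenvalues of its Jacobian lie in $[\mu,L]$. For $x_0$ close enough to $x^*$, Algorithm~\ref{a2} satisfies
\[
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le e^{-\rho_p(q)} .
\]
If $f$ is quadratic and $g=0$, this holds for every $x_0$.
\end{theorem}

The quantity $\min\{c,q/c\}$ is the order of the heavy-ball rate with small friction $c$. Choosing $c_l=\sqrt{q_l}$ gives slowdown at most $240p^4$ on any set $\{q_1,\dots,q_{2p}\}$.

The hypothesis of Theorem~\ref{t2} holds for least squares with an elastic net penalty under strict complementarity, with the ridge term placed in $f$. The eigenvalues of the Jacobian are then those of the Hessian restricted to the support of $x^*$, together with $L$ for the other coordinates.

\subsection{A Lower Bound for All Stationary Methods}
We translate rates into values omitted by analytic functions, as in the gain-margin approach of \cite{UPS}. Here the translation is made on several discs at once and for several branches.

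\begin{lemma}\label{l4}
Let $\cI\subset(0,1/2]$ have largest element $q_+$, and let $P\ge1$. Suppose that a stationary method with $p$ evaluations has $\rho(q)\ge\sqrt q/P$ for all $q\in\cI$. Put $\D_q=\{|z|<1+\sqrt q/P\}$. Then there is a monic polynomial in $t$,
\[
\Xi(z,t)=\prod_{i=1}^p\big(t+G_i(z)\big),
\]
whose coefficients are holomorphic in $\D_{q_+}$ and real for real $z$, such that $\Xi(0,t)=(1+t)^p$, $\Xi(1,0)=0$ and
\begin{equation}\label{omit}
\Xi(z,t)\ne0\qquad\text{for }q\in\cI,\ z\in\D_q,\ t\ge2q .
\end{equation}
If $p=1$, then $G_1=1/(1+H)$, where $H(z)=\sum_mH_mz^m$.
\end{lemma}

The individual $G_i$ need not be holomorphic. The central object is the rational function
\[
\tau(t)=-\partial_z\Xi(1,t)/\Xi(1,t).
\]
Its degree is at most $p$, however long the memory is. A small slowdown forces it to resemble $t^{-1/2}$, up to an additive constant.

\begin{lemma}\label{l5}
In the setting of Lemma~\ref{l4}, let $q\in\cI$.
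\begin{enumerate}
\item For every $t\ge2q$, we have $|\tau(t)|\le2\pi pP/\sqrt q$.
\item If $36pP\sqrt q\le\sqrt{q_+}$, then some $t\ge2q$ satisfies
\[
\tau(t)\ge\frac1{324p^2P\sqrt q}-\frac{103pP\log(epP)}{\sqrt{q_+}} .
\]
\end{enumerate}
\end{lemma}

A rational function of low degree cannot do this over a long range. This is the phenomenon behind Zolotarev's approximation problem \cite{Akh}, and the classical alternation argument yields our lower bound.

\begin{theorem}\label{t3}
Let $\Gamma=(R/\log^2(eR))^{1/(2p)}>1$, and let $\cI=\{q_-,q_-\Gamma,\dots,q_-\Gamma^{2p-1},q_+\}$, a set of $2p+1$ points. Every stationary method with $p$ evaluations satisfies
\[
\max\{\cS(\cI),p\}\ge\frac1{600\sqrt p}\Big(\frac{R}{\log^2(eR)}\Big)^{1/(8p)} .
\]
\end{theorem}

The bound uses only scalar quadratics, so it applies to every larger problem class. Each statement of this section is proved under its own heading in the Appendix.

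\section{Comparison of the Methods}\label{s:cmp}
Consider Algorithm~1 of \cite{DVC} in its stationary regime. This means $L_k=L$, $\gamma_k=\alpha^2L$ with $0<\alpha\le1$, weights $\beta_{k-j,k}=\beta_j\ge0$ for $j\ge1$, and $v_j=x_0$ for $j\le0$. With $\bar\beta=\sum_j\beta_j$, the updates are $x_{k+1}=T_L(y_k)$ and
\begin{equation}\label{dvc}
y_k=\frac{x_k+\alpha v_k+\alpha^2\sum_j\beta_jv_{k-j}}{1+\alpha+\alpha^2\bar\beta},\qquad
v_{k+1}=(1-\alpha)v_k+\alpha(1-\bar\beta)y_k+\alpha\sum_j\beta_jv_{k-j}-\frac{r_L(y_k)}{\alpha L}.
\end{equation}
The value of $\mu$ supplied to that algorithm is $(1-\bar\beta)\alpha^2L$, and its restriction on the weights becomes $\bar\beta\le1/2$. The case $\bar\beta=0$ is FGM. On quadratics, FGM has rate at least of order $\min\{\alpha,q/\alpha\}$, so $\alpha=(q_-q_+)^{1/4}$ gives slowdown $O(R^{1/4})$.

\begin{proposition}\label{p1}
There is an absolute constant $c>0$ such that every method \eqref{dvc} with $\bar\beta\le1/2$ satisfies
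\[
\max\{\cS([q_-,q_+]),1\}\ge c\min\{R^{1/4},q_+^{-1/6}\}.
\]
\end{proposition}

When $q_+\le R^{-3/2}$, these weights therefore gain at most a constant factor over FGM. Our final result shows what can be gained. Let $\cS_p^*$ be the infimum of $\cS([q_-,q_+])$ over all stationary methods with $p$ evaluations.

\begin{corollary}\label{c1}
For all $p\ge1$ and $0<q_-<q_+\le1/2$,
\begin{equation}\label{main}
\frac1{600\sqrt p}\Big(\frac{R}{\log^2(eR)}\Big)^{1/(8p)}-p\ \le\ \cS_p^*\ \le\ 240\,p^4R^{1/(8p)} .
\end{equation}
Moreover, $\cS_1^*=\Theta(R^{1/8}/\log^{1/4}R)$ as $R\to\infty$. One choice of $(\alpha,W)$ in Algorithm~\ref{a1} attains this order in \eqref{lin} for all composite objectives satisfying \eqref{qg} with $q\in[q_-,q_+]$.
\end{corollary}

By \eqref{main}, a slowdown polylogarithmic in $R$ is possible with $p=O(\log R/\log\log R)$ and impossible with $p=o(\log R/\log\log R)$. The required $p$ does not depend on the condition number.

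\section{Conclusion and Discussion}\label{s:end}
Memory does reduce the sensitivity of a fixed accelerated method to the strong convexity parameter. The size of the reduction is set by the number of gradient evaluations per iteration, each of which supports two guesses of $\mu$. With one evaluation, the best order is reached on composite problems by giving the memory term of \cite{DVC} harmonic weights that sum to zero.

These results concern orders of growth. The constants are not optimized, and we report no experiments. For $p\ge2$, the bounds in \eqref{main} differ by $\log^{1/(4p)}R$ and a polynomial in $p$. Theorem~\ref{t2} controls neither the transient phase nor the size of the neighborhood of convergence. We do not know whether the exponent $1/(8p)$ can be attained globally on composite objectives when $p\ge2$.

\appendix
\section*{Proof of Lemma~\ref{l1}}
Normalize $L=1$, $x^*=0$ and $F(x^*)=0$, and fix $N\ge0$. For $k\le N$, put $\tilde x_k=x_k$ and $F_k=F(x_k)$. For $k>N$, put $\tilde x_k=\theta^{k-N}x_N$ and $F_k=\theta^{k-N}F_N$. Let $\tilde y=B\tilde x$. By \eqref{qg}, $F_k\ge\frac q2\|\tilde x_k\|^2$ for all $k$. For every integer $k$,
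\[
F_{k+1}-\theta F_k+\tfrac12\|\tilde x_{k+1}-\theta\tilde x_k\|^2-\tfrac12\|\tilde y_k-\theta\tilde x_k\|^2\le(1-\theta)F_0\,\mathbf 1_{\{k<0\}} .
\]
For $k<0$ this holds because $\tilde x_{k+1}=\tilde y_k=x_0$. For $0\le k<N$ it follows from \eqref{prox} at $x=\theta x_k$ and from $F(\theta x_k)\le\theta F_k$. For $k\ge N$ the first three terms sum to zero.

Multiply by $e^{2\rho k}$ and sum over $k\in\mathbb Z$. All the series converge geometrically. Let $\Sigma=\sum_ke^{2\rho k}F_k$. By Parseval's identity on $|z|=e^\rho$ and \eqref{crit}, the squared norms contribute at least $-\frac{\rho q}4\sum_ke^{2\rho k}\|\tilde x_k\|^2\ge-\rho\Sigma/2$. Hence
\[
\big(e^{-2\rho}(1-e^{-2\rho})-\rho/2\big)\Sigma\le\frac{(1-\theta)e^{-2\rho}}{1-e^{-2\rho}}F_0\le2e^{-2\rho}F_0 .
\]
For $\rho\le1/10$ we have $\rho\le e^{-2\rho}(1-e^{-2\rho})$, so $(1-e^{-2\rho})\Sigma\le4F_0$. The terms with $k\ge N$ alone give $(1-e^{-2\rho})\Sigma\ge e^{2\rho N}F_N$. \qed

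\section*{Proof of Lemma~\ref{l2}}
1) The weights $1/(4Wj)$ sum to at most $1/4$. This gives $\varphi\le1/2$. Since $|1-e^{ij\omega}|^2=2(1-\cos j\omega)$, the Cauchy--Schwarz inequality gives $|K(e^{i\omega})|^2\le\varphi/2$.

Put $\xi=|\omega|/\pi\le1$ and $m_l=\frac1l\sum_{j=1}^l(1-\cos j\omega)$. Then $m_l\ge\frac12\min\{1,l^2\xi^2\}$. For $l\xi\le1$ this follows from $1-\cos j\omega\ge2j^2\xi^2$. For $l\xi\ge1$ it follows from $\sum_{j\le l}\cos j\omega\le1/(2|\sin(\omega/2)|)\le l/2$. Next,
\[
\log\frac{1+l^2\xi^2}{1+(l-1)^2\xi^2}\le\frac{(2l-1)\xi^2}{1+(l-1)^2\xi^2}\le\frac{9\min\{1,l^2\xi^2\}}{2(l+1)}\le\frac{9m_l}{l+1}.
\]
The middle step uses $\xi\le1$ and $(2l-1)(l+1)\le\frac92(1+(l-1)^2)\le\frac92l^2$. Summation by parts now gives
\[
4W\varphi=m_W+\sum_{l<W}\frac{m_l}{l+1}\ge\frac19\log(1+W^2\xi^2).
\]

2) For $0\le t\le\rho$ and $j\le W$, summation by parts gives $|\sum_{l=1}^je^{l(t+i\omega)}|\le E\min\{j,\pi/|\omega|\}$. Using $\min\{1,s\}\le\sqrt s$ and $\sum_{j\le W}j^{-1/2}\le2\sqrt W$, we obtain
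\[
|V(z)|\le\frac E4\min\Big\{1,2\sqrt{\frac{\pi}{W|\omega|}}\Big\},\qquad
|\partial_tK(e^{t+i\omega})|\le\frac E4\min\Big\{1,\frac\pi{W|\omega|}\Big\}.
\]
Both bounds are at most $1$ if $E\le4$ or $W|\omega|\ge E^2$. Integrating the second over $t$ completes the proof. \qed

\section*{Proof of Theorem~\ref{t1}}
Take $c_0=10^{-7}$. Since $\log(1+s^2)\le s$, we have $\rho\le2c_0\sqrt q$. Set $x_k=x_0$ for $k<0$. Then $\alpha v=(1-z+\alpha z)x$ and $\bar v=(1-K)v$, so $y=Bx$ with
\[
B=1+(1-z)C,\qquad C=\frac{1-\alpha-K-\alpha V}{1+\alpha}.
\]
We verify \eqref{crit} at $z=e^{\rho+i\omega}$, using the notation of Lemma~\ref{l2}. Put $u=z^{-1}-1$, $M=zC$ and $\delta=1-\theta\le4\rho$. Then $|u|^2\le\min\{4,\rho^2+\omega^2\}$, $K=uV$ and $1-M=z(u+1-C)$. Therefore
\begin{align}
\Delta&=|u|^2(1-|M|^2)+2\delta\re\big(u(1-M)\big),\label{D}\\
|1-M|&\le e^\rho\big(|u|(1+|V|)+\alpha(2+|V|)\big).\label{M}
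\end{align}

\emph{Case 1: $E\le4$ or $W|\omega|\ge E^2$.} By Lemma~\ref{l2} and $\alpha\le1/2$,
\[
|1-\alpha-K(e^{i\omega})|^2\le(1-\alpha)^2-(1-\alpha)\varphi\le(1-\alpha-\varphi/2)^2 .
\]
Thus $|C|\le(1-\varphi/2+\rho)/(1+\alpha)$. Since $\alpha+\varphi\le1$, it follows that $|M|^2\le e^{4\rho-\alpha-\varphi}\le1+5\rho-(\alpha+\varphi)/2$. By \eqref{M},
\[
2\delta|u||1-M|\le18\rho|u|^2+27\rho\alpha|u|\le(18\rho+\alpha/4)|u|^2+729\alpha\rho^2 .
\]
As $\alpha\rho\le c_0q$, identity \eqref{D} gives
\[
\Delta\ge|u|^2\big(\alpha/4+\varphi/2-23\rho\big)-\rho q/4 .
\]
If $|u|^2\le q/92$, this implies \eqref{crit}. Otherwise $\omega^2\ge q/100$. Lemma~\ref{l2} and the concavity of the logarithm then give $\varphi\ge\log(1+W^2q)/(36000W)$. The bracket is nonnegative by \eqref{rate1}, and \eqref{crit} follows again.

\emph{Case 2: $E>4$ and $W|\omega|<E^2$.} Now $1/W<\rho\le E/W$, $|u|\le2E^2/W$, $\alpha\le1/W$ and $|V|\le E/4$. Hence $|1-M|\le2E^3/W$ by \eqref{M}. Also $|M|\le e^\rho(1+\frac52|V|)\le E$. By \eqref{D},
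\[
|\Delta|\le|u||1-M|\big(|u|(1+|M|)+2\delta\big)\le\frac{2E^2}W\cdot\frac{2E^3}W\cdot\frac{3E^3}W\le\frac{12\rho E^8}{W^2}.
\]
By \eqref{rate1}, $\log E\le c_0(1+\log(1+W^2q))$. Thus $W^2q\ge E^{1/c_0}/e-1\ge24E^8$, which proves \eqref{crit}. Lemma~\ref{l1} now applies. \qed

\section*{Proof of Lemma~\ref{l3}}
Let $\nu=\lambda/2\le1/2$, and write $X(z)=X(z,\nu)$. Put
\[
\eta=\max_l\frac{c_l\nu}{(c_l+\sqrt\nu)^2},\qquad\text{so that}\qquad\frac18\max_l\min\{c_l,\lambda/c_l\}\le\eta\le\frac{\sqrt\nu}4 .
\]

\emph{The open unit disc.} Let $\cos\psi=1-2\nu$. For $|z|\le1$, define $d=\sqrt{1-ze^{i\psi}}\sqrt{1-ze^{-i\psi}}$ with principal roots. Then $d^2=(1-z)^2+4\nu z$ and $\re d\ge0$. Label the roots as $w_{1,2}=(1-z\pm d)/2$, so that $\re w_1\ge0$.

We have $|w_1|>|w_2|$ at $z=0$. Equality at a point $z\ne0$ would give $(w_1+w_2)^2/(w_1w_2)\in[0,4]$. This means $z+1/z\in[2-4\nu,2]$, which forces $|z|=1$. Hence $|w_1|>|w_2|$ for $|z|<1$. For $c\ge0$ and $|z|\le1$,
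\begin{equation}\label{fac}
|w_1+c|^2-|w_2+c|^2=2c\re d+|w_1|^2-|w_2|^2\ge0 .
\end{equation}
It follows that $|A(w_1)|>|A(w_2)|$, and so $X(z)\ne0$, for $|z|<1$.

\emph{The unit circle.} Let $z=e^{i\omega}$ with $|\omega|\le\pi$. Then $d^2=4z(\nu-\sin^2(\omega/2))$ and $|w_1|^2\ge|w_1w_2|=\nu$.

If $\sin^2(\omega/2)<\nu$, then $|w_1|=|w_2|=\sqrt\nu$ and $\re d=|d|\cos(\omega/2)\ge|d|/\sqrt2$. Keep only the factor of $A$ whose $c_l$ attains $\eta$. By \eqref{fac} and $1-s\ge(1-s^2)/2$,
\[
1-\frac{|A(w_2)|}{|A(w_1)|}\ge\frac{c_l\re d}{(c_l+\sqrt\nu)^2}\ge\frac{\eta|d|}{\sqrt2|w_1|^2}.
\]
If $\sin^2(\omega/2)>\nu$, then $w_1$ and $w_2$ are positive multiples of $1-z$. The left side is then at least $1-|w_2|/|w_1|=|d|/|w_1|$, and the same final bound holds because $\eta\le|w_1|$. Dividing by $|d|$, and using continuity where $d=0$, we get
\begin{equation}\label{Xlow}
|X(z)|\ge\frac{\eta|A(w_1)|}{\sqrt2|w_1|^2}>0\qquad(|z|=1).
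\end{equation}

\emph{The derivative on the circle.} Differentiate $X(z)=\frac1{2\pi i}\oint A(w)(w^2-(1-z)w-\nu z)^{-1}dw$, where the contour is a large circle. This shows that $-X'(z)$ is the divided difference of $\tilde A(w)=(w-\nu)A(w)$ at $w_1,w_1,w_2,w_2$. By the Hermite--Genocchi formula, $|X'(z)|\le\max|\tilde A'''|/6$, with the maximum over the segment $[w_1,w_2]$.

The polynomial $\tilde A$ has $2p+3$ monic linear factors. On the segment, $|w-\nu|\le2|w_1|$, and $|w+c|\le|w_1+c|$ for $c\ge0$ by \eqref{fac}. Each of these upper bounds is at least $|w_1|$, since $\re w_1\ge0$. Therefore
\[
|X'(z)|\le\binom{2p+3}3\frac{2|A(w_1)|}{|w_1|^2}\le20p^3\frac{|A(w_1)|}{|w_1|^2}.
\]
With \eqref{Xlow}, this gives $|X'/X|\le20\sqrt2p^3/\eta$ on the unit circle.

\emph{The zeros.} All $2p+1$ zeros $z_j$ of $X$ lie outside the closed unit disc. Let $re^{i\omega}$ be one of them, and evaluate $\re(zX'/X)=\sum_j\re\frac z{z-z_j}$ at $z=e^{i\omega}$. This zero contributes $-1/(r-1)$, and every other zero contributes at most $1/2$. Thus
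\[
\frac1{\log r}\le1+\frac1{r-1}\le1+p+\frac{20\sqrt2p^3}\eta\le\frac{29p^3}\eta .
\]
The lower bound on $\eta$ finishes the proof. \qed

\section*{Proof of Theorem~\ref{t2}}
One iteration is a map on the last $2p+1$ iterates. It fixes $(x^*,\dots,x^*)$ and is differentiable there. Let $J$ be the Jacobian of $r_L$ at $x^*$. The linearized errors satisfy $\sum_{i=0}^p(J/2L)^i(X_ie)_k=0$.

Triangularize $J$. The nonzero eigenvalues of the linearized map are then seen to be reciprocals of zeros of $X(\cdot,\lambda/2)$, where $\lambda L$ is an eigenvalue of $J$. Since $\rho_p$ is nondecreasing, Lemma~\ref{l3} bounds the spectral radius by $e^{-\rho_p(q)}$.

By Ostrowski's theorem \cite[Section 10.1]{OR}, a fixed point whose derivative has spectral radius $\sigma<1$ attracts nearby points, with root-convergence factor at most $\sigma$. For quadratic $f$ and $g=0$ the linearization is exact. \qed

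\section*{Proof of Lemma~\ref{l4}}
Let $H(z)=\sum_mH_mz^m$ and $h(z)=\sum_{m\ge1}h_mz^m$ be formal power series. Definition~\ref{def} gives
\[
Y(z,\lambda):=\sum_kx_k(\lambda)z^k=\frac{1-\lambda h^T(I+\lambda H)^{-1}\mathbf 1}{1-z}.
\]
This is a rational function of $\lambda$ over the field $\mathbb R((z))$ of formal Laurent series. Write $Y=N/\chi$ in lowest terms. Both degrees are at most $p$, and $\chi$ divides $\det(I+\lambda H)$. This determinant equals $1$ at $z=0$ for every $\lambda$. So we may substitute any real $\lambda$, and we may normalize $\chi(z,1)=1$. By hypothesis, $Y(\cdot,\lambda)$ is holomorphic in $\D_q$ whenever $q\in\cI$ and $\lambda\in[q,1]$.

\emph{The coefficients are meromorphic.} Impose $N=Y\chi$ at $2p+1$ points of $[q_+,1]$, together with $\chi(z,1)=1$. With the degrees bounded by those of $N$ and $\chi$, this is a linear system for their coefficients. Its solution is unique. Indeed, for another solution $(N',\chi')$, the polynomial $N'\chi-N\chi'$ has degree at most $2p$ and $2p+1$ zeros, so $\chi$ divides $\chi'$. The entries of the system are holomorphic in $\D_{q_+}$. Hence the coefficients of $N$ and $\chi$ are meromorphic there. By coprimality, there are polynomials $b_1,b_2$ in $\lambda$, with meromorphic coefficients, such that
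\begin{equation}\label{bez}
(b_1Y+b_2)\chi=1 .
\end{equation}

\emph{There are no poles or zeros.} Fix $q\in\cI$ and $z_0\in\D_q$. Choose $m\ge0$ so that the coefficients of $\tilde\chi=(z-z_0)^m\chi$ are holomorphic at $z_0$ and do not all vanish there. By \eqref{bez}, there is a punctured disc around $z_0$ on which $\tilde\chi(\cdot,\lambda)$ has no zero for any $\lambda\in[q,1]$. Also $\tilde\chi(z_0,\lambda)\ne0$ for all but finitely many $\lambda$. Hurwitz's theorem then gives $\tilde\chi(z_0,\lambda)\ne0$ for every $\lambda\in[q,1]$. Taking $\lambda=1$ shows that $m=0$. Thus $\chi$ has holomorphic coefficients and no zero on $\D_q\times[q,1]$.

\emph{The values at $0$ and $1$.} Since $\chi(0,1)=1$, the polynomial $\chi$ is primitive over $\mathbb R[[z]]$. By Gauss's lemma it divides $\det(I+\lambda H)$ in $\mathbb R[[z]][\lambda]$. Setting $z=0$ gives $\chi(0,\lambda)=1$. Interpolation at points of $[q_+,1]$ shows that $N=Y\chi$ has holomorphic coefficients. Since $Y(z,0)=1/(1-z)$, we get $\chi(z,0)=(1-z)N(z,0)$, and so $\chi(1,0)=0$.

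Now set $\Xi(z,t)=(1+t)^p\chi(z,t/(1+t))$. It is monic because $\chi(z,1)=1$. Property \eqref{omit} holds because $t\ge2q$ implies $t/(1+t)\ge q$. Finally, $\chi$ is not constant in $\lambda$. For $p=1$ it therefore equals $(1+\lambda H)/(1+H)$, which gives $G_1=1/(1+H)$. \qed

\section*{Proof of Lemma~\ref{l5}}
We use principal branches and two standard facts. First, $\sum_i\phi(G_i(z))$ is holomorphic wherever $\phi$ is holomorphic near all the $G_i(z)$; this follows from the residue theorem. Second, if $\ell$ is holomorphic and $|\operatorname{Im}\ell|\le\pi p$ on $|z-1|<r$, then
\begin{equation}\label{cau}
|\ell'(1)|\le2\pi p/r .
\end{equation}

1) By \eqref{omit}, we may apply \eqref{cau} to $\ell=\sum_i\log(t+G_i)$ with $r=\sqrt q/P$.

2) Put $a=\sqrt{q_+}/P\le1$, $T=2q_+$ and $\varepsilon=9p\sqrt q\le a/4$.

\emph{There is a zero near $1$.} The function $\Theta=\sum_i(1+G_i/(2q))^{-1/2}$ has positive real part in $\D_q$. We have $\Theta(0)\le p\sqrt{2q}$. Also $\re\Theta(1)\ge1$, because some $G_i(1)$ is zero. Harnack's inequality in the unit disc gives $\re\Theta(1-\varepsilon)\le2p\sqrt{2q}/\varepsilon<1/3$.

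Suppose that $\Xi(z,t)\ne0$ for all $t\ge2q$ and $|z-1|<2\varepsilon$. Then $\re\Theta$ is positive and harmonic in this disc, and Harnack's inequality gives $\re\Theta(1-\varepsilon)\ge1/3$, a contradiction. So there are $t\ge2q$ and $z_0$ with $\Xi(z_0,t)=0$ and $|z_0-1|<2\varepsilon$. Fix this $t$. By \eqref{omit}, $t<T$, and every zero of $\Xi(\cdot,t)$ has modulus at least $1+\sqrt q/P$. In particular,
\begin{equation}\label{near}
\frac{|z_0|-1}{|z_0-1|^2}\ge\frac1{324p^2P\sqrt q}.
\end{equation}

\emph{Normalization.} The function $\Omega=\prod_i(\sqrt T+\sqrt{T+G_i})^2$ has a holomorphic logarithm in $\D_{q_+}$, with imaginary part bounded by $\pi p$. Each factor satisfies
\[
|t+G_i|\le T+|T+G_i|\le\big|\sqrt T+\sqrt{T+G_i}\big|^2\le4T+2|t+G_i| .
\]
Hence $U=-\log|\Xi(\cdot,t)/\Omega|$ is nonnegative in $\D_{q_+}$.

We bound $U$ at $z_*=1-a/4$. In the unit disc, the terms of $\Sigma=\sum_i(t+G_i)^{-1/4}$ lie in the sector $|\arg w|<\pi/4$, and $0<\Sigma(0)\le p$. Thus $\Sigma^2$ has positive real part, and the Schwarz lemma gives $|\Sigma(z_*)|^2\le p^2(1+z_*)/(1-z_*)\le8p^2/a$. Each term of $\Sigma$ has modulus at most $\sqrt2|\Sigma|$. Hence $|t+G_i(z_*)|\ge a^2/(256p^4)$. Since $T=2a^2P^2$, we obtain
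\begin{equation}\label{U}
U(z_*)\le p\log(2+2048p^4P^2)\le8p\log(epP).
\end{equation}

\emph{The derivative at $1$.} Use the coordinate $\zeta=(z-1)/a$ on $|\zeta|<1$. Let $z_j=1+a\zeta_j$ be the zeros of $\Xi(\cdot,t)$ with $|\zeta_j|\le1/2$, counted with multiplicity. They include $z_0$. Removing their Blaschke factors gives
\[
U=\tilde U+\sum_jU_j,\qquad U_j=\log\Big|\frac{1-\bar\zeta_j\zeta}{\zeta-\zeta_j}\Big| ,
\]
where $\tilde U$ is nonnegative and harmonic for $|\zeta|<1/2$. Let a prime denote the derivative along the real $z$-axis. Harnack's inequality gives $|\tilde U'(1)|\le4\tilde U(1)/a\le12\tilde U(z_*)/a$. Moreover, $U_j(z_*)\ge\log(3/2)>1/12$, and
\[
U_j'(1)=\re\frac1{z_j-1}-\frac{\re\zeta_j}a
=\frac{|z_j|^2-1}{2|z_j-1|^2}-\frac12-\frac{\re\zeta_j}a
\ge\frac{|z_j|-1}{|z_j-1|^2}-\frac1a .
\]
All the $|z_j|$ exceed $1$. Summing, and applying \eqref{cau} to $\log\Omega$, we find
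\[
\tau(t)=U'(1)-(\log|\Omega|)'(1)\ge\frac{|z_0|-1}{|z_0-1|^2}-\frac{12U(z_*)+2\pi p}a .
\]
Now insert \eqref{near} and \eqref{U}. \qed

\section*{Proof of Theorem~\ref{t3}}
Suppose that the bound fails, and put $P=\max\{\cS(\cI)/p,1\}$. Then Lemmas~\ref{l4} and~\ref{l5} apply, $pP\le R$, and
\begin{equation}\label{gap}
\sqrt\Gamma>360000\,p^3P^2 .
\end{equation}
List $\cI$ as $q_0<\dots<q_{2p}$, and put $s_j=\sqrt{q_-\Gamma^j}$. Thus $s_j=\sqrt{q_j}$ for $j<2p$, and $s_{2p}=\sqrt{q_+}/\log(eR)$. Let $\tilde\tau=\tau+103pP/s_{2p}$. The first part of Lemma~\ref{l5} gives
\begin{equation}\label{up}
\tilde\tau(t)\le110pP/s_j\qquad\text{for }t\ge2q_j,\ 0\le j\le2p .
\end{equation}
For odd $j$, the second part applies by \eqref{gap}. It gives a point $t_j\ge2q_j$ with $\tilde\tau(t_j)\ge1/(324p^2Ps_j)$.

We compare $\tilde\tau$ with the decreasing function
\[
\sigma(t)=111pP\Big(\frac{2s_0}t+\sum_{i=1}^{p-1}\frac{4s_{2i}}{t+2s_{2i}^2}+\frac1{s_{2p}}\Big).
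\]
For even $j$, put $t_j=2q_j$. Then $\sigma(t_j)\ge111pP/s_j>\tilde\tau(t_j)$.

For odd $j$, at $t=2q_j$ the term containing $s_{2i}$ is at most $2\Gamma^{-|2i-j|/2}/s_j$. Summing these terms and using \eqref{gap} gives
\[
\sigma(t_j)\le\sigma(2q_j)\le\frac{888pP}{\sqrt\Gamma\,s_j}<\frac1{324p^2Ps_j}\le\tilde\tau(t_j).
\]
In particular, $\tilde\tau(t_j)>\sigma(2q_{j+1})>110pP/s_{j+1}$. By \eqref{up}, this forces $t_j<t_{j+1}$.

Thus $t_0<t_1<\dots<t_{2p}$, and $\sigma-\tilde\tau$ alternates strictly in sign at these points. It is continuous on $[2q_-,\infty)$ by \eqref{omit}, so it has at least $2p$ zeros.

On the other hand, $\Xi(1,0)=0$. Hence both $\sigma$ and $\tilde\tau$ have the form $N(t)/(tD(t))$ with $\deg N\le p$ and $\deg D\le p-1$. Their difference has a nonzero numerator of degree at most $2p-1$. This is a contradiction. \qed

\section*{Proof of Proposition~\ref{p1}}
Assume that $P=\max\{\cS([q_-,q_+]),1\}$ is finite. Put $\beta(z)=\sum_j\beta_jz^j$ and $E(z)=1-(1-\alpha)z-\alpha z\beta(z)$. Eliminating $x$ and $v$ from \eqref{dvc} gives $H=z(E+1+\alpha\beta)/N$. Thus $G=1/(1+H)=N/D$, where
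\begin{align*}
N&=(1-z+\alpha+\alpha^2\bar\beta)E-\alpha^2(1-\bar\beta)z(1+\alpha\beta),\\
D&=1+\alpha+\alpha^2\big(\bar\beta+\alpha\bar\beta z-(1+\alpha)z\beta\big).
\end{align*}
Let $z=1-s$ with $0<s\le1$. Then $0\le\beta(z)\le\bar\beta$ and $\max\{s,\alpha(1-\bar\beta)\}\le E\le s+\alpha$. It follows that $sE\le N\le(s+2\alpha)^2$ and $1\le D\le1+2\alpha$. Hence
\begin{equation}\label{Gb}
\max\Big\{\frac{\alpha s}6,\frac{s^2}{1+2\alpha}\Big\}\le G(1-s)\le(s+2\alpha)^2 .
\end{equation}
Since $G(1)=0$, we get $\tau(2q_-)=-G'(1)/(2q_-)\ge\alpha/(12q_-)$. Lemma~\ref{l5} then gives $\alpha\le24\pi P\sqrt{q_-}$.

Put $a=\sqrt{q_+}/P$ and $s=\sqrt\alpha+q_+^{1/3}$, and suppose first that $s\le1/16$. By \eqref{omit}, $\phi=\sqrt{2q_++G}$ has positive real part for $|z|<1+a$. By \eqref{Gb}, $\phi(1-2s)\ge2s(1-s^2)$ and $\phi(1-s)\le s+3s^2$. Harnack's inequality between these two points gives
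\[
\frac{2(1-s^2)}{1+3s}\le\frac{(a+2s)(2+a-s)}{(a+s)(2+a-2s)}\le\Big(2-\frac a{a+s}\Big)(1+s).
\]
Thus $a/(a+s)\le8s$, and so $a\le16s^2$. If instead $s>1/16$, then $a\le1\le256s^2$. In both cases,
\[
\sqrt{q_+}/P\le512\big(24\pi P\sqrt{q_-}+q_+^{2/3}\big).
\]
One of the two terms on the right accounts for at least half of the left side. This gives $P\ge cR^{1/4}$ or $P\ge cq_+^{-1/6}$. \qed

\section*{Proof of Corollary~\ref{c1}}
The lower bound in \eqref{main} follows from Theorem~\ref{t3}; it is trivial if $\Gamma\le1$. For the upper bound, take $c_l=\sqrt{q_-}R^{(2l-1)/(8p)}$ in Theorem~\ref{t2}. For each $q\in[q_-,q_+]$, some $c_l$ is within a factor $R^{1/(8p)}$ of $\sqrt q$. For that $l$, $\min\{c_l,q/c_l\}\ge\sqrt qR^{-1/(8p)}$.

For the last claim, put $P=(2R/\log^2(eR))^{1/8}\ge1$. Then $P^4\sqrt{q_-}\le1$, so
\[
\alpha=P\sqrt{q_-}/2,\qquad W=\big\lfloor1/(P^3\sqrt{q_-})\big\rfloor
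\]
are admissible in Algorithm~\ref{a1}. Let $q\in[q_-,q_+]$. We always have $q/\alpha\ge\sqrt q/P$. If $\sqrt q\le2P^2\sqrt{q_-}$, then also $\alpha\ge\sqrt q/(4P)$.

Otherwise $\xi=W\sqrt q$ lies in $[1/P,P\log(eR)]$. For $\xi\le P$ we have $\log(1+\xi^2)/\xi\ge1/(2P)$. For $\xi>P$ this ratio is at least $\log(1+P^2)/(P\log(eR))$, which is at least an absolute constant times $1/P$.

In every case, \eqref{rate1} is at least an absolute constant times $\sqrt q/P$. This matches the lower bound for $p=1$. \qed

\begin{thebibliography}{99}
\bibitem{DVC} E. Dosti, S. A. Vorobyov, and T. Charalambous, ``Estimating sequences with memory for minimizing convex non-smooth composite functions,'' arXiv:2510.02965, 2025.
\bibitem{DVC0} E. Dosti, S. A. Vorobyov, and T. Charalambous, ``Embedding a heavy-ball type of momentum into the estimating sequences,'' arXiv:2008.07979, 2020.
\bibitem{Nes} Y. Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
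\bibitem{Ush} K. Ushiyama, ``A $\sqrt2$-accelerated FISTA for composite strongly convex problems,'' arXiv:2509.09295, 2025.
\bibitem{Upa} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, ``An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit,'' arXiv:2605.22929, 2026.
\bibitem{DT} Y. Drori and A. Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' arXiv:2101.09740, 2021.
\bibitem{Sar} A. Sarlette, ``Adding a single state memory optimally accelerates symmetric linear maps,'' arXiv:1412.0402, 2014.
\bibitem{LS} L. Lessard and P. Seiler, ``Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate,'' arXiv:1904.09046, 2019.
\bibitem{UPS} V. Ugrinovskii, I. R. Petersen, and I. Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' \emph{Automatica}, 2023.
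\bibitem{Nes13} Y. Nesterov, ``Gradient methods for minimizing composite functions,'' \emph{Math. Program.}, vol. 140, 2013.
\bibitem{OC} B. O'Donoghue and E. Cand\`es, ``Adaptive restart for accelerated gradient schemes,'' \emph{Found. Comput. Math.}, vol. 15, 2015.
\bibitem{RA} V. Roulet and A. d'Aspremont, ``Sharpness, restart, and acceleration,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{JTZ} L. Jiang, K. Tang, and Z. Zhang, ``Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness,'' arXiv:2607.11878, 2026.
\bibitem{KDG} I. Kuruzov, I. Dorofeev, and A. Gasnikov, ``Forgetting matters: when subspace optimization accelerates without the strong convexity parameter,'' arXiv:2611.00727, 2026.
\bibitem{AS} Y. Arjevani and O. Shamir, ``On the iteration complexity of oblivious first-order optimization algorithms,'' in \emph{Proc. ICML}, 2016.
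\bibitem{AggMo} J. Lucas, S. Sun, R. Zemel, and R. Grosse, ``Aggregated momentum: stability through passive damping,'' in \emph{Proc. ICLR}, 2019.
\bibitem{Gou} B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa, ``Super-acceleration with cyclical step-sizes,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{KPT} P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{BT} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, 2009.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{Akh} N. I. Akhiezer, \emph{Elements of the Theory of Elliptic Functions}. Amer. Math. Soc., 1990.
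\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\end{thebibliography}
\end{document}
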